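\documentclass[12pt]{article}

\usepackage[top=1in, bottom=1in, left=1in, right=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}

\title{A Quarter-Turn Sampling Threshold for Learning-Based Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning-based model predictive control (LBMPC) estimates unmodeled dynamics from noisy state measurements, and the existing guarantee for its nonparametric oracle needs the sampling period $T_s$ to tend to zero. This note asks how fast one really has to sample. We suppose that the noise has known tight bounds, that the vector field has Lipschitz constant $L$, and that nothing is known about excitation beyond a finite sample cover. The threshold is $LT_s=\pi/2$. Above it, no estimator converges at a polynomial rate when there are three or more states, and no estimator is uniformly consistent when there are sufficiently many. Below it, an explicit oracle without tuning parameters converges in closed loop at a fixed sampling rate, in every dimension, and it attains the minimax rate including the logarithmic factor. With Gaussian noise, no fixed sampling rate suffices.
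\end{abstract}

\section{Introduction}

Aswani, Gonzalez, Sastry, and Tomlin \cite{note} analyze learning-based model predictive control (LBMPC) \cite{lbmpc} under bounded measurement noise. They sample the state $k$ times per input period, filter the samples, and pass the result to the $L2$-regularized Nadaraya-Watson (L2NW) estimator. The error bound in their Theorem 4 is $O(h)+O_p(k^{-(r+1)/(2r+3)})$, where $h$ is the resolution at which the trajectory covers the region of interest and $r$ is the order of the filter. This bound vanishes only if the sensor becomes infinitely fast, and we ask what speed is actually needed. Section \ref{section:limits} states limitations that apply to every estimator, Section \ref{section:oracle} designs an oracle for a fixed sampling rate, and Section \ref{section:proofs} proves the limitations.

The state $x\in\R^p$ and the input $u\in[-1,1]^m$, with $m\geq1$, obey
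\begin{equation}
\label{eqn:model}
\begin{gathered}
\dot x=f(x,u)=A_cx+B_cu+g_c(x,u),\\
\|f(x,u)-f(\tilde x,\tilde u)\|\leq L\|x-\tilde x\|+L_u\|u-\tilde u\|.
\end{gathered}
\end{equation}
Norms are Euclidean, $L,L_u>0$, and $\mathcal{F}$ is the class of all such $f$. The input is constant on each period $[iT_u,(i+1)T_u)$, where $T_u=kT_s$. Its value may depend arbitrarily on independent randomness and on the measurements taken \emph{strictly before} $iT_u$; that is, the controller has one sample of delay. Writing $x_\tau=x(\tau T_s)$ and $u_\tau=u(\tau T_s)$, we observe the inputs and
\begin{equation}
\xi_\tau=x_\tau+\epsilon_\tau,\qquad \tau=0,\ldots,nk.
\end{equation}

The vectors $\epsilon_\tau$ are independent and identically distributed (i.i.d.), with independent components $[\epsilon_\tau]_a$. The noise has \emph{tight bounds} $l,s\in\R^p$ if $[l_a,s_a]$ is the smallest closed interval that almost surely contains $[\epsilon_\tau]_a$. These bounds are known. The noise is \emph{$\alpha$-regular}, for $\alpha>0$, if each component has two further properties. It has a density $\varphi$, positive exactly on $(l_a,s_a)$, with
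\begin{equation}
\label{eqn:shift}
\textstyle\int|\varphi(y+t)-\varphi(y)|\,dy\leq C|t|^{c};
\end{equation}
and for small $t$, its probability of lying within $t$ of a given endpoint is between $ct^\alpha$ and $Ct^\alpha$. Uniform and truncated Gaussian noise are $1$-regular. Throughout, $c,C$ are positive constants that may change from line to line. They never depend on $n$, $h$, $f$, or the controller.

Let $F^j(x,u)$ be the state reached from $x$ after holding $u$ for time $jT_s$, and let $F=F^1$. An oracle $\mathcal{O}_n$ is an estimator of the modeling error $g(x,u)=F^k(x,u)-Ax-Bu$, where $A,B$ form the known nominal model. Put $d=p+m$, $\Z=[-1,1]^d$, and $X_i=(x_{ik},u_{ik})$. Following \cite{note}, the points $X_0,\ldots,X_{n-1}$ give a finite sample cover (FSC) if every point of $\Z$ is within $h/2$ of one of them. Call this event $\mathcal{C}_{n,h}$. The \emph{minimax error} $R(h)$ is the infimum of those $r$ for which some oracle satisfies
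\begin{equation}
\mathbb{P}\big(\mathcal{C}_{n,h}\text{ and }\textstyle\sup_{\Z}\|\mathcal{O}_n-g\|>r\big)\leq 1/4
\end{equation}
for every $n$, every $f\in\mathcal{F}$, every initial state, and every controller. Thus $R(h)$ is the accuracy that an FSC guarantees by itself. For $\alpha$-regular noise, we show that $R(h)$ has the order of
\begin{equation}
r_h=\big(h^d\log(1/h)\big)^{1/(d+2p\alpha)}
\end{equation}
in every dimension if $k>2LT_u/\pi$, and that it does not tend to zero in large dimensions if $k<2LT_u/\pi$.

\section{Limitations on Sampling and Learning}
\label{section:limits}

The first result says that learning breaks down when the difference of two trajectories can turn by more than a right angle between samples.

To see why, note that an FSC does not say how often a region is visited. A few informative trajectories can therefore be hidden among many uninformative ones that pass nearby. They are given away only by measurements that no neighbor could have produced. This requires noise near its bounds, and each such noise value rules out the neighbors on one side. Neighbors that can move to a new coordinate axis at every sample are able to survive all of these constraints.

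\begin{theorem}
\label{theorem:slow}
Suppose the noise is $\alpha$-regular and $LT_s>\pi/2$.
\begin{enumerate}[(a)]
\item If $p\geq3$ and $\gamma>0$, then $R(h)\geq h^\gamma$ for all small $h$.
\item There is a number $p_0$, depending only on $LT_s$, such that $\inf_{h>0}R(h)>0$ whenever $p\geq p_0$.
\end{enumerate}
\end{theorem}

\begin{remark}
This is different from aliasing, which concerns the recovery of $f$ from an exactly known sampled map; see \cite{zeng} for the critical period in that problem, and also \cite{schoetzsiebel}. Here the sampled map itself cannot be learned. Without noise, it could be learned to accuracy $O(h)$ for any $T_s$ \cite[Lemma 4]{note}.
\end{remark}

The second result holds at all sampling rates.

\begin{theorem}
\label{theorem:lower}
Let $p$, $k$, and $T_s$ be arbitrary. If the noise is $\alpha$-regular, then $R(h)\geq c\,r_h$ for all small $h$. If its components are instead nondegenerate Gaussians, then $\inf_{h>0}R(h)>0$.
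\end{theorem}

\begin{remark}
Both theorems hold even with a known initial state, open-loop inputs, and states confined to $[-2,2]^p$. They do use very long records with very uneven visits. This is why they do not conflict with deconvolution methods \cite{fantruong}, which assume i.i.d.\ regressors with a density.
\end{remark}

\begin{remark}
The value of $p_0$ in our proof is enormous. We do not settle the endpoint $LT_s=\pi/2$. Above the threshold, we also leave open the case $p=2$, and whether $R(h)$ tends to zero slowly when $3\leq p<p_0$.
\end{remark}

\section{Nonparametric Learning at a Fixed Sampling Rate}
\label{section:oracle}

Methods that first smooth the trajectory need $T_s\to0$. This applies to \cite{note} and to the ``Snake'' estimator of Sch\"otz \cite{schoetz}, whose error for a Lipschitz vector field is the covering radius plus a term of order $T_s^{1/5}$, up to logarithms. The ``Stubble'' estimator of \cite{schoetz} needs exactly known initial states. Lalley \cite{lalley} and Lalley and Nobel \cite{lalleynobel} remove bounded noise at a fixed sampling rate, but they need an expansive map and sufficiently small noise.

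We use instead the principle, familiar from set membership identification \cite{bai,milanese} and boundary regression \cite{hall}, that noise values near their bounds are the informative ones. The difficulty is to recognize such values when both the state and the dynamics are unknown. The following lemma makes this possible. Its argument is the one behind Yorke's bound on periods \cite{yorke}.

\begin{lemma}
\label{lemma:angle}
Suppose $LT_s<\pi/2$. If $v=x-\tilde x$ and $v^+=F(x,u)-F(\tilde x,u)$, then
\[
e^{-LT_s}\|v\|\leq\|v^+\|\leq e^{LT_s}\|v\|,\qquad \langle v,v^+\rangle\geq\cos(LT_s)\|v\|\|v^+\|.
\]
\end{lemma}

\begin{proof}
The difference $v(t)$ of the two solutions satisfies $\|\dot v\|\leq L\|v\|$, which gives the first claim. If $v\neq0$, then $v(t)/\|v(t)\|$ moves on the unit sphere with speed at most $L$, which gives the second.
\end{proof}

\subsection{Oracle Design}

By Lemma \ref{lemma:angle}, two distinct trajectories cannot reverse their order in every coordinate within one sample. If the measurements show such a reversal by the full width of the noise, then the trajectories must nearly coincide and the noise must be extreme.

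For $0\leq\tau<nk$, let $\eta_\tau$ be the least $\eta\geq0$ for which some $\tilde\tau<nk$ satisfies
\begin{equation}
\label{eqn:cross}
\|u_\tau-u_{\tilde\tau}\|\leq\eta,\qquad
\xi_\tau-\xi_{\tilde\tau}\geq s-l-\eta\one,\qquad
\xi_{\tilde\tau+1}-\xi_{\tau+1}\geq s-l-\eta\one.
\end{equation}
Here $\one$ is the vector of ones, and vector inequalities are componentwise. For $z=(x,u)$, define
\begin{equation}
\phi_n(z)=\min_\tau\big\{\eta_\tau+\|z-(\xi_\tau-s,u_\tau)\|\big\},\qquad \hat F_n(z)=\xi_{\tau(z)+1}-l,
\end{equation}
where $\tau(z)$ is the first minimizer. Let $\hat F_n^j(\cdot,u)$ be the $j$-th iterate of $\hat F_n(\cdot,u)$. The oracle is
\begin{equation}
\label{eqn:oracle}
\mathcal{O}_n(x,u)=\hat F_n^k(x,u)-Ax-Bu.
\end{equation}
Its first property is deterministic.

\begin{lemma}
\label{lemma:certificate}
If $LT_s<\pi/2$ and $l\leq\epsilon_\tau\leq s$ for all $\tau$, then for every $z=(x,u)$,
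\[
\|\hat F_n(z)-F(z)\|\leq C\phi_n(z),\qquad \|\mathcal{O}_n(z)-g(z)\|\leq C\max_{0\leq j<k}\phi_n\big(F^j(x,u),u\big).
\]
\end{lemma}

\begin{proof}
By Gronwall's inequality, $F$ is Lipschitz in $(x,u)$. Fix $\tau$, and let $\tilde\tau$ satisfy (\ref{eqn:cross}) with $\eta=\eta_\tau$. Put $v=x_\tau-x_{\tilde\tau}$ and $v^+=F(x_\tau,u_\tau)-F(x_{\tilde\tau},u_\tau)$. Two noise vectors differ by at most $s-l$, and so (\ref{eqn:cross}) gives $v\geq-\eta\one$ and $v^+\leq C\eta\one$. Whenever $[v]_a$ and $[v^+]_a$ have the same sign, one of them therefore has modulus at most $C\eta$. Hence
\[
\langle v,v^+\rangle\leq C\eta(\|v\|+\|v^+\|),
\]
and Lemma \ref{lemma:angle} yields $\|v\|+\|v^+\|\leq C\eta$. Substituting this into (\ref{eqn:cross}) gives
\[
(s-\epsilon_\tau)+(\epsilon_{\tilde\tau}-l)\leq C\eta\one,\qquad (s-\epsilon_{\tilde\tau+1})+(\epsilon_{\tau+1}-l)\leq C\eta\one.
\]
All four terms are nonnegative. Thus $\xi_\tau-s$ is within $C\eta_\tau$ of $x_\tau$, and $\xi_{\tau+1}-l$ is within $C\eta_\tau$ of $F(x_\tau,u_\tau)$. Taking $\tau=\tau(z)$ proves the first claim.

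Next let $z_j=(F^j(x,u),u)$ and $\hat z_j=(\hat F^j_n(x,u),u)$. Since $\phi_n$ is $1$-Lipschitz, the first claim gives $\|\hat z_{j+1}-z_{j+1}\|\leq C\phi_n(z_j)+C\|\hat z_j-z_j\|$. The second claim follows by induction.
\end{proof}

It remains to show that a cover produces enough reversals.

\begin{theorem}
\label{theorem:upper}
Suppose $LT_s<\pi/2$, and let $\mathcal{O}_n$ be the oracle (\ref{eqn:oracle}).
\begin{enumerate}[(a)]
\item If the noise has tight bounds, then almost surely $\mathcal{O}_n\to g$ uniformly on every compact set of cluster points of the sequence $X_i$.
\item If the noise is $\alpha$-regular, then for all small $h$ and all $n$,
\[
\mathbb{P}\big(\mathcal{C}_{n,h}\text{ and }\textstyle\sup_\Z\|\mathcal{O}_n-g\|>Cr_h\big)\leq h.
\]
Together with Theorem \ref{theorem:lower}, this gives $c\,r_h\leq R(h)\leq Cr_h$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a ball $\mathcal{B}\subset\R^d$ of radius $\eta$. Each period $i$ has $2k$ \emph{corner events}: for $0\leq j<k$, the pair $(\epsilon_{ik+j},\epsilon_{ik+j+1})$ may be componentwise within $\eta$ of $(s,l)$, or of $(l,s)$. These events have a common probability $\pi_\eta>0$. Call $\mathcal{B}$ \emph{resolved} if each of the $2k$ events has occurred in some period $i<n$ with $X_i\in\mathcal{B}$.

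Suppose $\mathcal{B}$ is resolved. For each $j$, the two corresponding samples satisfy (\ref{eqn:cross}) with $C\eta$ in place of $\eta$. It follows that $\phi_n(F^j(x,u),u)\leq C\eta$ for $(x,u)\in\mathcal{B}$, and Lemma \ref{lemma:certificate} gives $\|\mathcal{O}_n-g\|\leq C\eta$ on $\mathcal{B}$.

The point $X_i$ is determined by the history strictly before $iT_u$. The corner events of period $i$ are independent of that history, and they are decided strictly before $(i+2)T_u$. So in successive even periods with $X_i\in\mathcal{B}$, a given corner event always has conditional probability $\pi_\eta$. The same holds for odd periods. Among $V$ visits, at least $V/2$ have the same parity, and therefore
\begin{equation}
\label{eqn:resolve}
\mathbb{P}\big(\mathcal{B}\text{ is unresolved and contains $X_i$ for at least $V$ indices }i<n\big)\leq4k\,e^{-\pi_\eta V/2}.
\end{equation}
This argument also applies with $n=\infty$.

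For (a), let $V\to\infty$. Almost surely, every open ball with rational center and radius that is visited infinitely often is eventually resolved. For each rational $\eta>0$, finitely many such balls of radius $\eta$ cover any given compact set of cluster points.

For (b), take $h\leq\eta\leq1$ and cover $\Z$ by $C\eta^{-d}$ balls of radius $\eta$ with centers in $\Z$. On $\mathcal{C}_{n,h}$, a comparison of volumes shows that each contains at least $c(\eta/h)^d$ of the $X_i$. Also $\pi_\eta\geq c\eta^{2p\alpha}$. By (\ref{eqn:resolve}), the probability that $\mathcal{C}_{n,h}$ holds and some ball is unresolved is at most $C\eta^{-d}\exp(-c\eta^{d+2p\alpha}h^{-d})$. This is below $h$ when $\eta$ is a large enough multiple of $r_h$.
\end{proof}

\begin{remark}
The closest rate that we know is $(\log n/n)^{1/(d+\alpha)}$, obtained by Huang, Roberts, and Calliess \cite{huang} for Lipschitz interpolation with exactly observed i.i.d.\ regressors. In our setting $h^{-d}$ plays the role of $n$, and the exact cost of having only a noisy cover is that $\alpha$ becomes $2p\alpha$. There is no threshold when $p=1$, because $v$ and $v^+$ then have the same sign, and the proofs above apply for every $T_s$.
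\end{remark}

\subsection{Oracle Implementation}

Computing all of the $\eta_\tau$ takes $O(n^2k^2d)$ operations, and evaluating (\ref{eqn:oracle}) takes $k$ weighted nearest-neighbor searches. No knowledge of $h$, $\alpha$, $L$, or $L_u$ is used. When $L$ and $L_u$ are known, the first inequality of Lemma \ref{lemma:certificate} is a guaranteed error bound that can be computed from the data.

Numerical solvers for LBMPC need a differentiable oracle. To obtain one, evaluate (\ref{eqn:oracle}) on a grid that is an FSC of $\Z$ at resolution $b$, and apply the L2NW estimator to these values, with bandwidth and regularization both equal to $b$. That estimator averages grid values within distance $b$ together with the value zero, which receives weight $O(b)$ \cite[Lemma 4]{note}. It therefore adds only $O(b)$ to the uniform error. Uniform convergence of the oracle is the statistical hypothesis used in \cite[Section 4.2]{note} to obtain convergence of the control law, and it is now available with $k$ fixed.

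\section{Lower Bound Proofs}
\label{section:proofs}

We rescale time so that $T_s=1$ and $T_u=k$, and we write $e_a$ for the coordinate vectors. We first give a generic method for hiding visits, and then construct three sets of trajectories among which to hide them.

\subsection{Hidden Visits}

Half of the input range is reserved for steering. Let $\Pi$ be the projection onto $[-2,2]^p$. Let $\beta$ be piecewise linear, with values $0,0,-1,1,0$ at $-1,-\frac34,-\frac12,-\frac14,0$. A \emph{test field} is a member of $\mathcal{F}$ with
\begin{equation}
f(x,u)=\varsigma\,\beta([u]_1)\,\Pi(x)\qquad\text{when }[u]_1\leq0.
\end{equation}
The constant $\varsigma>0$ is so small that this formula obeys (\ref{eqn:model}) and $e^{\varsigma k}\leq2$. To specify a test field, it suffices to give a field on $[u]_1\geq0$ that obeys (\ref{eqn:model}) and vanishes at $[u]_1=0$.

A \emph{trial} is a solution in $[-2,2]^p$ with constant input on an interval $[0,T]$, where $T$ is a multiple of $k$. We extend it by the \emph{tails} $e^{\varsigma t}x(0)$ for $t<0$ and $e^{-\varsigma(t-T)}x(T)$ for $t>T$. These are solutions for the inputs $-e_1/4$ and $-e_1/2$. The \emph{record} of a trial is its sequence of values at all integer times. A noisy record \emph{excludes} a trial if its difference from that trial's record has a component at which the noise density vanishes.

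The next lemma combines two known devices: trajectories that approach each other in both time directions \cite{lalley,lalleynobel}, and a signal placed at a random position in a long sample \cite{ingster}.

\begin{lemma}
\label{lemma:hide}
Let the noise be $\alpha$-regular or Gaussian. Let $f_\theta$, $\theta\in\{0,1\}^H$, be test fields whose maps $g$ are pairwise more than $2r$ apart in the supremum norm on $\Z$. Suppose that each $f_\theta$ has a finite list of trials, called visits, whose number, inputs, and lengths do not depend on $\theta$, such that:
\begin{enumerate}[(i)]
\item The state-input pairs at the beginnings of their input periods give an FSC at resolution $h$.
\item The record of each visit depends on at most one bit of $\theta$, and at most $N$ records depend on any one bit.
\item Each visit whose record depends on $\theta$ has a finite nonempty set of decoys. These are trials with the same input and length, whose records do not depend on $\theta$. For every $\theta$, the noisy record of the visit excludes all of its decoys with probability at most $\varepsilon<1$.
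\end{enumerate}
If $H(1-\varepsilon)^N\geq2/3$, then $R(h)\geq r$.
\end{lemma}

\begin{proof}
First suppose that trials can be run separately. Let $P$ be the law of the noisy record of a visit as in (iii), and let $Q_0$ be that of one decoy. Form a product law $P_j$ by using the factors of $P$ at times $|t|\leq j$ and those of $Q_0$ at other times. On the event that the decoy is not excluded, $P_j$ is absolutely continuous with respect to $Q_0$. The two records approach each other geometrically, so (\ref{eqn:shift}), which Gaussians also satisfy, gives $P_j\to P$ in total variation. Hence $P$ has the same property. If $Q$ is the average law of the decoys, then it follows that $P\geq\psi Q$ for some function $\psi\geq0$ with $\int\psi\,dQ=1-\varepsilon$.

Replace this visit by a block of $M$ trials. A uniformly chosen position holds the visit, and the other positions hold independent, uniformly chosen decoys. The law of the noisy records $Y_1,\ldots,Y_M$ dominates the measure
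\[
\textstyle\big(\frac1M\sum_{j=1}^M\psi(Y_j)\big)\,Q^{\otimes M}.
\]
For either value of the relevant bit, the average tends to $1-\varepsilon$ in $L^1(Q^{\otimes M})$. So the two laws of the block have overlap (the mass of their minimum) at least $1-\varepsilon-o(1)$ as $M\to\infty$.

Do this independently for every visit in (iii), and draw $\theta$ uniformly. The overlap of product laws is at least the product of the overlaps. Each bit can therefore be guessed with probability at most $1-\frac12(1-\varepsilon)^N+o(1)$. Different bits govern independent data, so $\theta$ can be guessed with probability at most $e^{-1/3}+o(1)$. Fix $M$ so that this is less than $3/4$.

We now join the trials into one trajectory that starts at zero. Keep $K$ input periods of each tail, and insert one linking period before each trial. Give each link its own input, with $-1<[u]_1<-3/4$. Around these values of $[u]_1$, choose disjoint subintervals of $(-1,-3/4)$ that avoid the inputs of the trials. The test fields vanish on these intervals. On each one, add a tent function of $[u]_1$ times the constant velocity that carries the state to the start of the next truncated trial in one period.

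These velocities and the linking states are $O(e^{-\varsigma kK})$. For large $K$, each of the finitely many resulting fields therefore belongs to $\mathcal{F}$. They all share one input sequence, and each produces an FSC. As $K\to\infty$, the finitely many extra measurements approach pure noise in total variation. So $\theta$ still cannot be guessed with probability $3/4$. On the other hand, the maps $g$ of the test fields differ only where $[u]_1>0$, and the links change nothing there. An oracle with error at most $r$ thus determines $\theta$. Every oracle must then have error greater than $r$, with probability above $1/4$, for one of these fields.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:lower}]
Let $\eta\leq1/8$, $H=\lfloor1/(2\eta)\rfloor$, and $u^i=(2i-1)\eta e_1$ for $1\leq i\leq H$. A bump at $z_0$ is the field $c(\eta-\|(x,u)-z_0\|)_+e_1$, with $c=\min(L,L_u)$. On $[u]_1\geq0$, let $f_\theta$ have bumps at all the points $(\pm6\eta e_a,u^i)$, and also at $(0,u^i)$ when $\theta_i=1$. The bumps live on disjoint open balls, each of which is invariant. Changing $\theta_i$ changes $g(0,u^i)$ by $\eta(1-e^{-ck})$.

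The visits last one period and start from a grid in $\Z$ with spacing of order $h$. A record depends on $\theta_i$ only if its grid point $(x,u)$ is within $\eta$ of $(0,u^i)$. So $N\leq C(\eta/h)^d$ for $\eta\geq h$. The decoys of such a visit start at $x\pm3\eta e_a$ and $x\pm6\eta e_a$, for $1\leq a\leq p$. On $[0,k]$, the first $2p$ decoys are translates of the visit when $\theta_i=0$, and the other $2p$ are translates of it when $\theta_i=1$.

Suppose the noise is $\alpha$-regular and all $2p$ translates are excluded. Then for each $a$ and each endpoint of $[l_a,s_a]$, some $[\epsilon_t]_a$ lies within $6\eta\exp(-\varsigma\operatorname{dist}(t,[0,k]))$ of that endpoint. For small $\eta$ these $2p$ variables are distinct, and a union bound over their times gives $\varepsilon\leq C\eta^{2p\alpha}$. Take $\eta=c_1r_h$. Then
\[
(1-\varepsilon)^N\geq\exp\big(-Cc_1^{d+2p\alpha}\log(1/h)\big),
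\]
while $H$ grows at least as fast as a fixed power of $1/h$. For small $c_1$, Lemma \ref{lemma:hide} gives $R(h)\geq c\,r_h$.

Gaussian noise excludes nothing, and in that case we take $\eta=1/8$ and $\varepsilon=0$.
\end{proof}

\subsection{Rotating Decoys}

The decoys above each stay on one axis, and so $2p$ extreme noise values exclude them all. We next let them move, using the last state coordinate as a clock.

Fix $L_0<L$, $C_0\geq1$, and $0<\delta\leq1/4$. A \emph{decoy family} is a set of $C^2$ curves $D:\R\to\R^{p-1}$. It consists of all the constants $w$ with $\|w\|\leq\delta$, and of \emph{outer curves}, which satisfy $\|D(t)\|>\delta$ for all $t$. We require that any two members satisfy, at all times,
\begin{equation}
\label{eqn:family}
\|D\|,\|\dot D\|,\|\ddot D\|\leq C_0,\qquad \|\dot D-\dot{\tilde D}\|\leq L_0\|D-\tilde D\|.
\end{equation}
A \emph{pattern} assigns signs $\sigma_{j,a}$ to finitely many pairs $(j,a)\in\mathbb{Z}\times\{1,\ldots,p-1\}$. The family \emph{matches} the pattern if, for every $\|w\|\leq\delta$, some outer curve satisfies
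\begin{equation}
\label{eqn:match}
\sigma_{j,a}[D(j+t)-w]_a\geq0\quad\text{and}\quad\big|[D(t)-w]_1\big|\geq\delta
\end{equation}
for all assigned pairs and all $|t|\leq\delta$.

\begin{lemma}
\label{lemma:suspend}
Let the noise be $\alpha$-regular. There are $c,\rho_0>0$, which may depend on $L_0$ and $C_0$ but not on $\delta$, such that the following holds for all integers $q,J\geq1$ and all $h\leq1$. Suppose a decoy family matches every pattern that has at most $q$ pairs, all with $|j|\leq J$. If $0<\rho\leq\rho_0$ and $\rho^{cq}+e^{-cJ}\leq ch^d$, then $R(h)\geq c(\rho\delta)^3$.
\end{lemma}

\begin{proof}
\emph{The first field.} By (\ref{eqn:family}),
\[
\|\dot D(t)-\dot{\tilde D}(\tilde t)\|\leq L_0\|D(t)-\tilde D(\tilde t)\|+C_0(1+L_0)|t-\tilde t|.
\]
Fix $L_0<L_1<L$. For a large constant $C_1$, the map $(C_1t,D(t))\mapsto\dot D(t)$ is therefore well defined and $L_1$-Lipschitz. Kirszbraun's theorem \cite{kirszbraun} says that a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant. We obtain $v(t,w)$ with $v(t,D(t))=\dot D(t)$ for every member of the family. Projecting both the argument $w$ and the value of $v$ onto the ball of radius $C_0$ preserves these properties. It also makes $v$ bounded, and gives $\|v(t,e^aw)-v(t,w)\|\leq C|a|$ for $a\in\R$.

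Write $x=(y,z)\in\R^{p-1}\times\R$, and let $\nu>0$ be small. For $|z|<\nu$, define $t$ and $b$ by $z=\nu\tanh(\nu t)$ and $b=\operatorname{sech}^2(\nu t)$. Set
\begin{equation}
f_*(y,z)=(-2zy,\ \nu^2-z^2)+\big(\rho b\,v(t,y/(\rho b)),\ 0\big).
\end{equation}
The first term is evaluated after projecting $x$ onto the ball of radius $2\nu$, and the second term is zero for $|z|\geq\nu$.

The first term has Lipschitz constant $O(\nu)$. The second is $L_1$-Lipschitz in $y$, and it tends to zero uniformly as $|z|\to\nu$. For fixed $y$, its derivative in $t$ is at most $C\rho b$, whereas $dz/dt=\nu^2b$. So $f_*$ has Lipschitz constant at most $L_1+C\nu+C\rho/\nu^2$, and $\|f_*\|\leq C(\nu^2+\rho)$. Fix $\nu$ small, and then take $\rho_0$ much smaller than $\nu^2$. The formula $f_0(x,u)=\min(2[u]_1,1)f_*(x)$ now defines a test field, with room to spare in both constants of (\ref{eqn:model}), and solutions from $[-1,1]^p$ stay in $[-2,2]^p$ for one period. Since $\dot b=-2zb$, each curve
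\[
x_D(t)=\big(\rho b(t)D(t),\ \nu\tanh(\nu t)\big)
\]
is a solution when $[u]_1\geq1/2$.

\emph{The second field.} Let $\mathcal{B}\subset\R^p$ be the open ball of radius $\eta=c\rho\delta$ about zero. For small $c$, every point of $\mathcal{B}$ equals $x_w(t)$ for some $\|w\|\leq\delta$ and $|t|\leq\delta$. In particular, $x_D$ avoids $\mathcal{B}$ when $D$ is an outer curve. Take a smooth $\chi:\R^p\to[0,1]$, supported in the open unit ball, with $\chi(0)=1$. Define
\[
\Psi_u(x)=x+\eta^3\big([u]_1-\tfrac12\big)_+\chi(x/\eta)e_1,\qquad f_1(\Psi_u(x),u)=\partial_x\Psi_u(x)\,f_0(x,u).
\]
(A related change of coordinates is used in \cite{schoetzsiebel}.) The map $\Psi_u$ is a diffeomorphism that fixes every point outside $\mathcal{B}$, and it carries solutions of $f_0$ to solutions of $f_1$. Both $\Psi_u(x)-x$ and its derivative in $x$ are $O(\eta)$ and have Lipschitz constants $O(\eta)$ in $(x,u)$. So $f_1$ is a test field when $\rho_0$ is small.

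Let $F_0,F_1$ be the two sampled maps. At $u=e_1$ and $x=\Psi_u(0)=\eta^3e_1/2$, we have $F_1^k(x,u)=F_0^k(0,u)$. By Gronwall's inequality, this is at least $e^{-Lk}\eta^3/2$ away from $F_0^k(x,u)$. We may therefore use $H=1$ and $r=c\eta^3$ in Lemma \ref{lemma:hide}.

\emph{Visits and decoys.} For $f_0$, start one-period visits from a grid of $N\leq Ch^{-d}$ points in $\Z$. For $f_1$, use their images under $\Psi_u$. The map $(x,u)\mapsto(\Psi_u(x),u)$ is a $2$-Lipschitz bijection of $\Z$, so both lists give an FSC if the grid is fine enough. The two records of a visit agree unless $[u]_1>1/2$ and one of its $k+1$ samples lies in $\mathcal{B}$.

In that case, give that sample the index $j=0$. The samples under $f_0$ are then $x_w(j+t_0)$, for some $\|w\|,|t_0|\leq\delta$. Lengthen the visit by whole periods in both directions until it includes all $|j|\leq J$. For each pattern in the hypothesis, take an outer curve $D$ that satisfies (\ref{eqn:match}), and use $x_D(\cdot+t_0)$ over the same interval as a decoy.

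The decoy's record minus the visit's record is zero in the last coordinate. Its norm is at most $d_j=C\rho e^{-c|j|}$, also in the tails, and $d_j$ is less than half of every noise range when $\rho_0$ is small. For $|j|\leq J$, its components have the signs of $D(j+t_0)-w$. This remains true under $f_1$: the only change is at most $\eta^3$, in the first component at $j=0$, and that component has modulus at least $\rho\delta/2$.

Call $(j,a)$, with $a<p$, \emph{critical} if $[\epsilon_j]_a$ is within $d_j$ of an endpoint. Give it the sign $+$ for $s_a$ and $-$ for $l_a$. A decoy that satisfies (\ref{eqn:match}) for the resulting pattern is almost surely not excluded, because subtracting its displacement moves each critical noise value inward. So all decoys are excluded only if there are more than $q$ critical pairs, or one with $|j|>J$. The pairs are critical independently, with probabilities at most $Cd_j^\alpha$. Thus
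\[
\varepsilon\leq(C\rho^\alpha)^{q+1}+C\rho^\alpha e^{-c\alpha J}.
\]
For small enough $\rho_0$ and $c$, the hypothesis gives $N\varepsilon\leq1/3$, and Lemma \ref{lemma:hide} applies.
\end{proof}

The assumption $L>\pi/2$ enters through the following interpolation. Fix $\pi/2<\omega<L$. Choose a smooth $\vartheta:[0,1]\to[0,\pi/2]$ with $|\dot\vartheta|\leq\omega$ that equals $0$ near $0$ and $\pi/2$ near $1$. We interpolate any sequence of vectors $V_j$ by
\[
V(t)=V_j\cos\vartheta(t-j)+V_{j+1}\sin\vartheta(t-j),\qquad t\in[j,j+1].
\]
This curve equals $V_j$ near time $j$. If $V_j\perp V_{j+1}$, then on $[j,j+1]$,
\begin{equation}
\label{eqn:rotate}
\|V\|\geq\min(\|V_j\|,\|V_{j+1}\|),\qquad\|\dot V\|\leq\omega\max(\|V_j\|,\|V_{j+1}\|).
\end{equation}

\begin{proof}[Proof of Theorem \ref{theorem:slow}(a)]
Fix $q$ and $J$, and let $K=\lceil2^qq\log(4J+3)\rceil+1$. There are $K$ sign sequences $(b_j^i)_{j\in\mathbb{Z}}$ such that every assignment of signs to at most $q$ times in $[-J,J]$ agrees with one of them. This is a standard random construction \cite{kleitman}: independent fair signs fail with probability at most $(4J+3)^q\exp(-K2^{-q})<1$.

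Let $V_j^i$ be $b_j^ie_1$ for even $j$ and $b_j^ie_2$ for odd $j$. For a small fixed $\kappa$, put $\delta=\kappa^{K+1}$, and take the outer curves $\kappa^iV^i+w$, with $1\leq i\leq K$ and $\|w\|\leq\delta$. Regard the constants as having index $\infty$. Curves with equal indices have equal velocities. If the indices differ and $i$ is the smaller one, then the velocities differ by at most $\omega\kappa^i(1+\kappa)$, and the positions by at least $\kappa^i(1-3\kappa)$. So (\ref{eqn:family}) holds with $L_0<L$ and $C_0$ independent of $q$ and $J$. Near each integer time, the difference between $\kappa^iV^i+w$ and $w$ has only one nonzero component. The family therefore matches all the patterns in Lemma \ref{lemma:suspend}.

With the constant $c$ of that lemma, take $\rho=h^{2d/(cq)}$ and $J=\lceil(2d/c)\log(1/h)\rceil$. For fixed $q$, the number $1/\delta$ is at most a power of $\log(1/h)$. Hence $R(h)\geq h^{7d/(cq)}$ for small $h$, and $q$ was arbitrary.
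\end{proof}

\subsection{Decoys for Every Pattern}

To rule out convergence altogether, we need a single family that matches every pattern. Its curves must store their past and future signs in their present positions. Each coordinate used for storage acquires one new sign per sample, so the storage must hold more than one bit per coordinate per sample. The next lemma, a quantitative version of Smale's horseshoe \cite{smale}, achieves this because $\pi/2>2\log2$.

\begin{lemma}
\label{lemma:store}
Let $N$ be a multiple of $20$. To each sequence $S=(S_j)_{j\in\mathbb{Z}}$ in $\{\pm1\}^{21N/20}$, one can assign a smooth curve $E_S:\R\to[-\frac12,\frac12]^N$ with these properties, for absolute constants $c,C$:
\begin{enumerate}[(i)]
\item The first two derivatives of each component are bounded by $C$.
\item $\|\dot E_S-\dot E_{\tilde S}\|\leq\frac\pi2\|E_S-E_{\tilde S}\|$ at all times.
\item $\|E_S(t)-E_{\tilde S}(t)\|\geq c$ if $S_j\neq\tilde S_j$ for some $j$ with $|j-t|\leq2$.
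\end{enumerate}
\end{lemma}

\begin{proof}
By taking products, we may assume $N=20$, and we identify $\R^{20}$ with $\mathbb{C}^{10}$. Choose a smooth $\zeta:\R\to\mathbb{C}$ with $|\dot\zeta|\leq3/2$, such that $\zeta(t)=3t/2$ for $t\leq-1$ and $\zeta(t)=-3t/2+\mathrm{i}\pi/2$ for $t\geq1$. This is possible since $|\zeta(1)-\zeta(-1)|<3$.

Let $P$ be a large multiple of $10$. The $21P$ bits at times $iP\leq j<(i+1)P$ can be written as ten integers in $[0,2^{2.1P})$, one for each complex coordinate. A coordinate that receives the integers $n_i$ follows the curve $\sum_in_i\exp\zeta(t-iP)$.

Consider a difference $\Delta(t)=\sum_i(n_i-\tilde n_i)\exp\zeta(t-iP)$. If no nonzero term has $|t-iP|<1$, then $\dot\Delta=\frac32\overline{\Delta}$. Otherwise, that term has modulus at least an absolute constant, and its derivative is at most $3/2$ times its modulus. The remaining terms and their derivatives sum to $O(2^{2.1P}e^{-1.5P})$. Since $2.1\log2<1.5<\pi/2$, we can fix $P$ so that $|\dot\Delta|\leq\frac\pi2|\Delta|$ always, and so that $|\Delta(iP)|\geq c$ when $n_i\neq\tilde n_i$. Gronwall's inequality on $|t-iP|\leq P+2$ then gives (iii). The curves and their first two derivatives are uniformly bounded, and a rescaling finishes the proof.
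\end{proof}

We use a chain of such stores, with decreasing amplitudes and increasing dimensions, in which each stores the signs of the next. The signs of the first are recorded by a sparse rotating vector. Its multiscale form is borrowed from Assouad's embedding \cite{assouad}. The surplus capacity of the last store closes the loop.

\begin{proof}[Proof of Theorem \ref{theorem:slow}(b)]
Fix $\lambda\in(\frac12,1)$ with $\omega\lambda^{-2}<L$. For a large integer $G$, put
\[
\kappa=21^{-G},\qquad\delta=\kappa^{G+1},\qquad N_i=20^{G+1-i}21^{i-1}\quad(1\leq i\leq G).
\]
Then $N_{i+1}=21N_i/20$ and $N_i\leq1/\kappa$. Let $K$ be the least integer with $\lambda^K\leq\delta$. Since $K=O(G^2)$ and $N_G/N_1=1.05^{G-1}$, we have $K(N_1+K)\leq N_G$ for large $G$. Until $G$ is fixed, constants depend only on $\lambda$ and $\vartheta$.

\emph{The curves.} A \emph{message} consists of vectors $S_j^i\in\{\pm1\}^{N_i}$ and signs $b_j^\mu$, for $j\in\mathbb{Z}$, $1\leq i\leq G$, and \emph{levels} $0\leq\mu<K$. Its curve is
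\[
D=(D^1,\ldots,D^G,W),\qquad D^i=\kappa^i(S^i+E^i)\in\R^{N_i},
\]
where $S^i$ interpolates the $S_j^i$. For $i<G$, the curve $E^i$ is the one that Lemma \ref{lemma:store} assigns to $(S_j^{i+1})_j$. For the last group, let $E^G(t)=E_S(t/K)$. Here $S_j$ lists all the entries of $S_{j'}^1$ and all the $b_{j'}^\mu$ with $jK\leq j'<(j+1)K$, padded with ones.

To define $W$, let the \emph{label} of $(\mu,j)$ be the list of
\[
S^1_{j+j'}\ \ (|j'|\leq\mu)\qquad\text{and}\qquad b^{\mu'}_{j+j'}\ \ (\mu'<\mu,\ |j'|\leq\mu-\mu').
\]
Provide one coordinate for each triple consisting of a level, a parity, and a possible label at that level. For each $\mu$, the vector $W_j$ has the entry $\sqrt{(1-\lambda^2)/2}\,\lambda^\mu b_j^\mu$ in the coordinate given by $\mu$, the parity of $j$, and the label of $(\mu,j)$. Its other entries are zero. Let $W$ interpolate the $W_j$. Consecutive vectors use disjoint sets of coordinates, so $\|W\|^2=(1-\lambda^{2K})/2\geq1/4$ at all times.

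Let $p_0-1$ be the total number of coordinates. For $p>p_0$, append unused coordinates to $W$. The outer curves are $D+\bar w$, where $\bar w$ is any vector of norm at most $\delta$ in the coordinates of $W$.

\emph{Every pattern is matched.} Extend the pattern arbitrarily to all pairs, and read off the $S_j^i$ from it. Then proceed through the levels in increasing order. At level $\mu$ all labels are already determined, so we can read off $b_j^\mu$ at the coordinate that it will occupy. Given $\|w\|\leq\delta$, let $\bar w$ be its part in the coordinates of $W$. For $|t|\leq\delta$ and large $G$, the vector $D(j+t)+\bar w-w$ equals $W_j$ in those coordinates. Its other components have the prescribed signs, and modulus at least $\kappa^G/2-\delta\geq\delta$. This proves (\ref{eqn:match}).

\emph{The Lipschitz condition.} Write $\Delta$ for differences between two messages. Let $\mu_j$ be the minimum of $\mu+|j'-j|$ over the differing entries $b_{j'}^\mu$ and $S_{j'}^1$. Entries of $S^1$ count as level zero, and the empty minimum is $\infty$. Then $\mu_{j+1}\leq\mu_j+1$ and $\mu_j\leq\mu_{j+1}+1$.

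At time $j$, the levels below $\mu_j$ have equal labels and signs. At level $\mu_j$, either the labels or the signs differ. At all higher levels, the labels differ. Level $\mu$ contributes $(1-\lambda^2)\lambda^{2\mu}$ to $\|\Delta W_j\|^2$ if its labels differ, and twice that if only its signs differ. Summing and using $2-\lambda^2\leq\lambda^{-2}$, we obtain
\begin{equation}
\label{eqn:depth}
\lambda^{\mu_j}-\delta\leq\|\Delta W_j\|\leq\lambda^{\mu_j-1}.
\end{equation}
Moreover, $\Delta W_j=0$ when $\mu_j\geq K$. Now fix $t\in[j,j+1]$. By (\ref{eqn:rotate}) and (\ref{eqn:depth}),
\begin{equation}
\label{eqn:w}
\|\Delta\dot W\|\leq\omega\lambda^{-2}(\|\Delta W\|+\delta).
\end{equation}
Call group $i$ \emph{split} if $\Delta S_j^i\neq0$ or $\Delta S_{j+1}^i\neq0$. Lemma \ref{lemma:store} and $N_i\leq1/\kappa$ give
\begin{equation}
\label{eqn:group}
\|\Delta\dot D^i\|\leq
\begin{cases}
\frac\pi2\|\Delta D^i\|&\text{if group $i$ is not split},\\
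C\kappa^{i-1/2}&\text{if it is split}.
\end{cases}
\end{equation}
There are three cases.
\begin{enumerate}
\item Some group is split, and $i$ is the first one. Then $\|\Delta D\|\geq c\kappa^{i-1}$. For $i>1$, this is Lemma \ref{lemma:store}(iii) in the unsplit group $i-1$. For $i=1$, it follows from (\ref{eqn:rotate}) and (\ref{eqn:depth}), because $\mu_j,\mu_{j+1}\leq1$. The split groups together contribute at most $C\kappa^{i-1/2}$ to $\|\Delta\dot D\|$.
\item No group is split, but $\Delta W_j$ or $\Delta W_{j+1}$ is nonzero. Then some entry of $S^1$ or $b$ differs at a time $j'$ with $|j'-t|\leq K$. Since $|\lfloor j'/K\rfloor-t/K|\leq2$, Lemma \ref{lemma:store}(iii) gives $\|\Delta D^G\|\geq c\kappa^G$.
\item No group is split, and $\Delta W=0$ on $[j,j+1]$. Then $\|\Delta\dot D\|\leq\frac\pi2\|\Delta D\|$. The shifts $\bar w$ are orthogonal to $\Delta D$, so they can only increase the distance.
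\end{enumerate}
In the first two cases, $\delta\leq C\kappa\|\Delta D\|$. So (\ref{eqn:w}) and (\ref{eqn:group}) give
\[
\|\Delta\dot D\|\leq(\omega\lambda^{-2}+C\sqrt\kappa)\|\Delta D\|,
\]
and the shifts change the distance by a factor $1+O(\kappa)$. Finally, an outer curve has speed at most $\omega\|W\|+C\sqrt\kappa$, and its distance from any constant in the family is at least $\|W\|-2\delta$.

We can therefore fix $G$, depending only on $L$, so that (\ref{eqn:family}) holds with some $L_0<L$ and some $C_0$. Apply Lemma \ref{lemma:suspend} with $\rho=\rho_0$, taking $q$ and $J$ as large as $h$ requires. This gives $R(h)\geq c(\rho_0\delta)^3$ for every $h\leq1$. Since $R$ is nondecreasing, the result follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem{assouad} P.~Assouad. Plongements lipschitziens dans $\R^n$. \emph{Bull. Soc. Math. France}, 111, 1983.

\bibitem{lbmpc} A.~Aswani, H.~Gonzalez, S.~S. Sastry, and C.~Tomlin. Provably safe and robust learning-based model predictive control. \emph{Automatica}, 49, 2013.

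\bibitem{note} A.~Aswani, H.~Gonzalez, S.~S. Sastry, and C.~Tomlin. Statistical results on filtering and epi-convergence for learning-based model predictive control. arXiv:1208.0864, 2012.

\bibitem{bai} E.-W. Bai, H.~Cho, and R.~Tempo. Convergence properties of the membership set. \emph{Automatica}, 34, 1998.

\bibitem{fantruong} J.~Fan and Y.~K. Truong. Nonparametric regression with errors in variables. \emph{Ann. Statist.}, 21, 1993.

\bibitem{hall} P.~Hall and I.~Van Keilegom. Nonparametric ``regression'' when errors are positioned at end-points. \emph{Bernoulli}, 15, 2009.

\bibitem{huang} J.~W. Huang, S.~Roberts, and J.-P. Calliess. Lipschitz interpolation: Non-parametric convergence under bounded stochastic noise. arXiv:2310.07039, 2023.

\bibitem{ingster} Yu.~I. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Math. Methods Statist.}, 6, 1997.

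\bibitem{kirszbraun} M.~D. Kirszbraun. \"Uber die zusammenziehende und Lipschitzsche Transformationen. \emph{Fund. Math.}, 22, 1934.

\bibitem{kleitman} D.~J. Kleitman and J.~Spencer. Families of $k$-independent sets. \emph{Discrete Math.}, 6, 1973.

\bibitem{lalley} S.~P. Lalley. Beneath the noise, chaos. \emph{Ann. Statist.}, 27, 1999.

\bibitem{lalleynobel} S.~P. Lalley and A.~B. Nobel. Denoising deterministic time series. arXiv:nlin/0604052, 2006.

\bibitem{milanese} M.~Milanese and C.~Novara. Set Membership identification of nonlinear systems. \emph{Automatica}, 40, 2004.

\bibitem{schoetz} C.~Sch\"otz. Nonparametric estimation of ordinary differential equations: Snake and Stubble. arXiv:2407.14989, 2024.

\bibitem{schoetzsiebel} C.~Sch\"otz and M.~Siebel. Lower bounds for nonparametric estimation of ordinary differential equations. arXiv:2407.14993, 2024.

\bibitem{smale} S.~Smale. Differentiable dynamical systems. \emph{Bull. Amer. Math. Soc.}, 73, 1967.

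\bibitem{yorke} J.~A. Yorke. Periods of periodic solutions and the Lipschitz constant. \emph{Proc. Amer. Math. Soc.}, 22, 1969.

\bibitem{zeng} Z.~Zeng, Z.~Yue, A.~Mauroy, J.~Gon\c{c}alves, and Y.~Yuan. A sampling theorem for exact identification of continuous-time nonlinear dynamical systems. arXiv:2204.14021, 2022.

\end{thebibliography}

\end{document}
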